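\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Lmc}{\mathcal{L}}

\title{On Short Proofs for Middle Grounds of Preference Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stakeholders whose preferences conflict may look for a middle ground. George and Ozaki formalised this notion and proved that, for preference statements, there can be several middle grounds or none. We give simpler proofs of both facts. The first follows from a Condorcet cycle, whichever operator is used to combine variables. The second follows from the observation that, for lexicographic models and for hierarchical models with addition, a statement that can fail already fails in a model with one variable. The same observation shortens the proof of their existence criterion for lexicographic models and extends it to hierarchical models with addition. We also give short proofs of their NP-completeness and construction theorems. In the latter, maximality must refer to inclusion rather than cardinality.
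\end{abstract}

\section{Introduction}

When people disagree about a difficult decision, it helps to find statements that somebody supports and that contradict no single opinion anybody has voiced. \citet{GO25} call a logically strongest non-trivial set of such statements a \emph{middle ground}. Their main result is that middle grounds for comparisons between alternatives need not exist and need not be unique. A familiar situation already explains why uniqueness fails.

\begin{example}\label{ex:cycle}
In a dilemma in the style of the Moral Machine Experiment \citep{Awad18}, one participant would rather save an adult than a child, and a child than a dog. Another would rather save a dog than an adult. Any two of these three opinions can be held together, but not all three. A middle ground can therefore retain any two of them, and each choice gives a different middle ground.
\end{example}

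We reprove the main result, and with it the other theorems of \citet{GO25}. Numbers below refer to their arXiv version. Our proofs start from the definitions. The only outside fact used is the NP-hardness of Subset Sum, and only for Theorem~\ref{thm:np}.

\paragraph{General Satisfaction Systems:} One direct argument describes all middle grounds over a finite language and tells when there is one (Section~\ref{sec:construction}). This proves their Theorem~5 with ``cardinality-maximal'' read as ``inclusion-maximal''. We show that the literal reading is false (Remark~\ref{rem:card}).

\paragraph{Preference Statements:} We prove non-uniqueness and non-existence, their Theorems~6 and~7, without computing the consequences of any stakeholder's statements (Section~\ref{sec:main}). We then prove their Theorem~11 on consistency and the existence criterion of their Section~4.3.2 (Section~\ref{sec:deciding}). As a by-product, if the stakeholders' sets are known to be non-trivial, linearly many comparisons decide existence, both for lexicographic models and for hierarchical models with addition.

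\section{Related Work}

Reasoning from maximal consistent subsets goes back at least to \citet{RM70}. Middle grounds were first studied for Horn expressions, under different postulates, and can fail to exist or to be unique there too \citep{ORTS22,ORS24}. The preference models used here are a variant of those of \citet{WGO15}. The cycle in Example~\ref{ex:cycle} is that of the voting paradox of \citet{Condorcet}.

The closest work is that of \citet{GO25}, which contains the only earlier proofs known to us. For non-uniqueness they use four variables, six alternatives, and the assumption that every combination of variables gives a tie. They introduce two auxiliary statements and verify four claims about them. We use three variables, three alternatives and only the stakeholders' own statements, with no assumption on the operator. For non-existence we keep their instance. They list its twelve non-trivial statements and test those entailed by each stakeholder; we replace this by Lemma~\ref{lem:one}. Part~(a) of that lemma refines, under a monotonicity assumption, the description of tautologies in their appendix.

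Several other ingredients are also theirs: the set $\Psi$ below and the use of its maximal consistent subsets, the Subset Sum reduction (from which we drop one statement), and the test statements of Theorem~\ref{thm:test}. Their proof of the existence criterion uses a reduction to binary domains, a lemma on strict statements and three cases. One of these cases considers a model with a single variable. Our point is that this idea alone covers every statement.

\section{Middle Grounds in Satisfaction Systems}

A \emph{satisfaction system} consists of a set $\Lmc$ of statements, here always finite, a set of models, and a relation $\models$ saying which statements hold in which models. A set of statements holds in a model if all its members do. We write $\Phi\models\Phi'$ if $\Phi'$ holds in every model of $\Phi$, and call two sets \emph{equivalent} if they have the same models. A set is \emph{consistent} if it holds in some model, \emph{falsifiable} if it fails in some model, and \emph{non-trivial} if it is both. These terms apply to a statement $\varphi$ through $\{\varphi\}$. A \emph{tautology} is a statement that is not falsifiable.

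\subsection{Notion of Middle Ground}

Throughout, the stakeholders hold non-trivial sets $\Phi_1,\dots,\Phi_n\subseteq\Lmc$, and $U=\Phi_1\cup\dots\cup\Phi_n$.

\begin{definition}[Middle Ground, \citealp{GO25}]
A \emph{middle ground} is a set $\Phi\subseteq\Lmc$ with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=12mm,itemsep=0pt]
\item It is non-trivial.
\item It is equivalent to $U$ whenever $U$ is consistent.
\item The set $\{\varphi,\psi\}$ is consistent for all $\varphi\in\Phi$ and $\psi\in U$.
\item Every $\varphi\in\Phi$ is entailed by some $\Phi_i$.
\item Every set that satisfies P1--P4 and entails $\Phi$ is equivalent to $\Phi$.
\end{enumerate}
\end{definition}

Call a statement $\varphi$ \emph{admissible} if $\{\varphi\}$ satisfies P3 and P4. A consequence of an admissible statement is admissible, since the same models and the same stakeholder serve as witnesses.

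\subsection{Existence and Construction}\label{sec:construction}

Let $\Psi$ be the set of non-trivial admissible statements. A \emph{candidate} is a non-empty consistent subset of $\Psi$.

\begin{theorem}\label{thm:general}
Consider a satisfaction system with a finite language.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $U$ is consistent, it is the only middle ground up to equivalence.
\item Otherwise, the middle grounds are, up to equivalence, the inclusion-maximal candidates.
\item In either case, a middle ground exists if and only if $\Psi\neq\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $U$ is falsifiable because $\Phi_1$ is, and its members are admissible. So it satisfies P1--P4. By P2, all sets satisfying P1--P4 are equivalent, which gives P5 and uniqueness.

(b) Now P2 is vacuous. Every candidate satisfies P1--P4, and every set satisfying P1--P4 becomes an equivalent candidate when its tautologies are deleted. So it suffices to test P5 against candidates. If a candidate $C$ entails a maximal candidate $M$, then $C\cup M$ is a candidate, whence $C\subseteq M$ and $M\models C$. Thus $M$ is a middle ground. Conversely, a middle ground is equivalent to a candidate, so it is entailed by a maximal candidate. By P5 the two are equivalent.

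(c) A middle ground has a falsifiable member, and this lies in $\Psi$. If $\Psi\neq\emptyset$, there is a candidate, and (a) or (b) gives a middle ground.
\end{proof}

Parts (a) and (b) describe the output of Algorithm~1 of \citet{GO25}, with maximality taken with respect to inclusion.

\section{Middle Grounds for Preferences}

\subsection{Hierarchical Preferences}

\paragraph{Variables and Alternatives:} Let $V$ be a finite set of variables, each with a finite, totally ordered domain of at least two values. An \emph{alternative} $\alpha$ gives each $v\in V$ a value $\alpha(v)$ in its domain. A \emph{level} is a non-empty set $Y\subseteq V$. We put $\alpha(Y)=\bigoplus_{v\in Y}\alpha(v)$, where $\oplus$ is a fixed commutative and associative operator with totally ordered values. The level $Y$ \emph{favours} $\alpha$ over $\beta$ if $\alpha(Y)>\beta(Y)$, and \emph{ties} if $\alpha(Y)=\beta(Y)$.

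\begin{definition}[Models and Statements]
A \emph{hierarchical model} is a non-empty finite sequence of levels, which may overlap. It is \emph{lexicographic} if all its levels are singletons, and is then written $(v_1,\dots,v_k)$. The language $\Lmc$ contains $\alpha>\beta$ and $\alpha\geq\beta$ for all alternatives $\alpha,\beta$. A model satisfies $\alpha>\beta$ if it has a level that does not tie and the first such level favours $\alpha$. It satisfies $\alpha\geq\beta$ if it does not satisfy $\beta>\alpha$.
\end{definition}

This gives two satisfaction systems, one with all hierarchical models and one with only the lexicographic models. Every model orders the alternatives by a total pre-order. We identify $(v,\dots,v)$ with $(v)$, since they satisfy the same statements.

A system is \emph{strictly monotone} if each level $Y$ used by its models favours $\alpha$ over $\beta$ whenever $\alpha(v)\geq\beta(v)$ for all $v\in Y$, with at least one strict inequality. The lexicographic system is always strictly monotone. So is the hierarchical system when $\oplus$ is addition.

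A non-strict statement $\alpha\geq\beta$ \emph{pins} the variable $v$ if $\alpha(v)=\beta(v)$ and $\alpha(w)<\beta(w)$ for all $w\neq v$.

\begin{lemma}\label{lem:one}
In a strictly monotone system:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a statement that holds in $(v)$ for every $v\in V$ is a tautology;
\item a statement that pins $v$ has $(v)$ as its only model.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\alpha(v)\geq\beta(v)$ for all $v$, no level favours $\beta$. If $\alpha(v)>\beta(v)$ for all $v$, every level favours $\alpha$.
(b) If $\alpha\geq\beta$ pins $v$, then $\{v\}$ ties and every other level favours $\beta$.
\end{proof}

\subsection{Non-Uniqueness and Non-Existence}\label{sec:main}

We now prove the main result of \citet{GO25}, beginning with Example~\ref{ex:cycle}.

\begin{theorem}\label{thm:nonunique}
Two stakeholders with preference statements can have three pairwise non-equivalent middle grounds. This holds for lexicographic models and for hierarchical models with any operator.
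\end{theorem}

\begin{proof}
Over binary variables $x,y,z$, let $\alpha=(1,0,0)$, $\beta=(0,1,0)$, $\gamma=(0,0,1)$, and
\[
\Phi_1=\{(\alpha>\beta),(\beta>\gamma)\},\qquad \Phi_2=\{\gamma>\alpha\}.
\]
By transitivity, $U$ is inconsistent. Its three pairs of statements hold in the models $(x,y)$, $(y,z)$ and $(z,x)$, in each of which the remaining statement fails. Hence $\Phi_1,\Phi_2$ are non-trivial and each pair is a candidate. By Theorem~\ref{thm:general}(b), each pair extends to a middle ground. No two of these middle grounds are equivalent, since their union contains $U$.
\end{proof}

\begin{theorem}\label{thm:nonexist}
Two stakeholders with preference statements can have no middle ground. This holds for lexicographic models and for hierarchical models with addition.
\end{theorem}

\begin{proof}
Over binary variables $x,y$, let
\[
\Phi_1=\{(1,0)\geq(1,1)\},\qquad \Phi_2=\{(0,1)\geq(1,1)\}.
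\]
By Lemma~\ref{lem:one}(b), their only models are $(x)$ and $(y)$, respectively, so both are non-trivial. By P3, every statement of a middle ground holds in both $(x)$ and $(y)$. By Lemma~\ref{lem:one}(a) it is a tautology, which contradicts P1.
\end{proof}

George and Ozaki take $\oplus=\wedge$ in this instance. Our proof covers that choice too. On binary domains, the proof of Lemma~\ref{lem:one}(a) needs only that $\wedge$ is non-decreasing and $1\wedge1>0\wedge0$. For these two statements, the proof of (b) needs only $1\wedge1>1\wedge0$.

\begin{remark}\label{rem:card}
Inclusion cannot be replaced by cardinality in Theorem~\ref{thm:general}(b). In the instance of Theorem~\ref{thm:nonunique}, restrict the language to $U\cup\{\alpha\geq\beta\}$. All four statements lie in $\Psi$, since $\alpha\geq\beta$ follows from $\alpha>\beta$ and fails in $(y)$. The candidate $\{(\beta>\gamma),(\gamma>\alpha)\}$ contradicts each of the other two statements, so it is a middle ground. The candidates of largest cardinality have three elements and contain $\alpha>\beta$, so none is equivalent to it.
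\end{remark}

\subsection{Deciding Consistency and Existence}\label{sec:deciding}

\subsubsection{Hierarchical Models}

Subset Sum asks, for positive integers $a_1,\dots,a_m,T$ written in binary, whether some subfamily of the $a_j$ sums to $T$. It is NP-complete \citep{KT06}. As in \citet{GO25}, the hardness below is obtained with addition.

\begin{theorem}\label{thm:np}
For hierarchical models, consistency of a set $\Gamma$ of preference statements is in NP if the values $\alpha(Y)$ can be computed and compared in polynomial time. For addition it is NP-complete, even when $|\Gamma|=2$.
\end{theorem}

\begin{proof}
In a model of $\Gamma$, keep the first level and, for each statement, the first level that does not tie, if there is one. In their original order, these levels form a model of $\Gamma$ of length at most $|\Gamma|+1$. It can be guessed and checked in polynomial time.

For hardness, take $m+1$ variables with domains $\{0,a_1\},\dots,\{0,a_m\},\{0,T\}$. Let $\alpha=(a_1,\dots,a_m,0)$ and $\beta=(0,\dots,0,T)$. The set $\{(\alpha\geq\beta),(\beta\geq\alpha)\}$ is consistent exactly when some level ties. By positivity, a level ties exactly when it contains the last variable and the $a_j$ of its other variables sum to $T$.
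\end{proof}

\subsubsection{Lexicographic and Additive Models}

Choose two values in each domain and name them $0<1$. Let $\vec0$ be the alternative that is $0$ everywhere. Let $\vec0_v$ be $1$ at $v$ and $0$ elsewhere, and let $\vec1_v$ be $0$ at $v$ and $1$ elsewhere. Put
\[
s_v=(\vec1_v>\vec0),\qquad t_v=(\vec1_v\geq\vec0_v).
\]
The criterion of \citet{GO25} is the equivalence of (i) and (iii) below for lexicographic models.

\begin{theorem}\label{thm:test}
For non-trivial $\Phi_1,\dots,\Phi_n$ in a strictly monotone system, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a middle ground exists;
\item some $s_v$ is admissible;
\item some $s_v$ or $t_v$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement $s_v$ is the negation of $\vec0\geq\vec1_v$, which pins $v$. So $s_v$ holds in every model except $(v)$.

Assume (i), and take $\varphi\in\Psi$ by Theorem~\ref{thm:general}(c). By Lemma~\ref{lem:one}(a), $\varphi$ fails in some $(v)$. Hence $\varphi\models s_v$, which gives (ii). Clearly (ii) implies (iii).

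Since $\Phi_1$ is non-trivial, $|V|\geq2$. Both $s_v$ and $t_v$ fail in $(v)$ and hold in $(w)$ for $w\neq v$, so they are non-trivial. Thus (iii) gives $\Psi\neq\emptyset$, and hence (i).
\end{proof}

The criterion can be made explicit. It then shows that, in strictly monotone systems, the obstacle in Theorem~\ref{thm:nonexist} is the only one.

\begin{corollary}\label{cor:linear}
For non-trivial $\Phi_1,\dots,\Phi_n$ in a strictly monotone system, a middle ground exists if and only if some variable is pinned by no statement of $U$. This can be tested with $O(|V|\sum_i|\Phi_i|)$ comparisons of values.
\end{corollary}

\begin{proof}
If a middle ground exists, some $s_v$ is admissible. A statement that pins $v$ is inconsistent with $s_v$, so it is not in $U$.

Conversely, suppose that no statement of $U$ pins $v$. By Theorem~\ref{thm:general}(a) we may assume that $U$ is inconsistent. Then some member of $U$ fails in $(v)$ and so entails $s_v$, which gives P4 for $s_v$. If $s_v$ violated P3, some $\psi\in U$ would have $(v)$ as its only model. Let $\psi$ compare $\alpha$ with $\beta$. For each $w\neq v$, it holds in $(v)$ and fails in $(v,w)$. This forces $\alpha(v)=\beta(v)$, then that $\psi$ is non-strict, and then $\alpha(w)<\beta(w)$. So $\psi$ pins $v$, a contradiction. Hence $s_v$ is admissible and Theorem~\ref{thm:test} applies.

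One pass through the coordinates of a statement finds the variable it pins, if any.
\end{proof}

The test takes the non-triviality of each $\Phi_i$ as given, as the definition of a middle ground does. It does not check their consistency, and so does not conflict with Theorem~\ref{thm:np}.

\section{Conclusion}

Middle grounds for preference statements can fail to be unique because a cycle is pairwise consistent. For lexicographic models and for hierarchical models with addition, they fail to exist exactly when every variable is pinned by a stakeholder's statement. Our existence criterion does not cover operators that are not strictly monotone, such as the maximum. We also leave open the question of \citet{GO25} whether a middle ground for lexicographic models can be constructed in polynomial time.

\end{document}
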